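# ADAPTIVE CONTROL OF MARKOV PROCESSES WITH UNBOUNDED COSTS AND TIME-VARYING DISTURBANCE DENSITIES: A SHARP ENTROPY BOUND FOR THE AVERAGE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control processes $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces with possibly unbounded costs. The function $F$ is known. The disturbances $\xi_t$ are observable and independent, with unknown densities $\varrho_t$ that may change at every step. Assume a drift condition of order $p\in(1,2]$ and a weighted bound on the relative finite-horizon values. We construct one randomized policy whose average cost exceeds the optimum for a known sequence $(\varrho_t)$ by at most $Ch^{1-1/p}$, almost surely and in the mean, where $h$ is the entropy of that sequence. The exponent cannot be improved. The policy is average optimal when $h=0$, which includes the i.i.d. case, and it needs no smoothness or majorant for the densities. Under a uniform drift and minorization condition it can be made deterministic.

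## 1. Introduction

This paper concerns discrete-time Markov control processes

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

with Borel state and action spaces and a possibly unbounded one-stage cost. The controller knows $F$ and the cost, and observes the independent random vectors $\xi_t\in\mathbb R^k$. It does not know their densities $\varrho_t$.

Minjárez-Sosa [18, Theorem 5.3] constructed an average cost optimal adaptive policy when all the $\varrho_t$ coincide. His theorem uses a drift and minorization condition. It also requires the common density to have an $L_q$ modulus of continuity and a known majorant, which satisfies an integrability condition involving $F$.

We remove these regularity requirements and let the density change with time. The controller is told nothing about how it changes, and is compared with one who knows the whole sequence $\varrho=(\varrho_t)$ in advance. The relevant quantity is the entropy $h(\varrho)$, the exponential growth rate of the number of patterns needed to approximate $\varrho$ in $L_1$. Our results are as follows.

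* Under a drift condition of order $p\in(1,2]$ and a bound on relative values (Assumption 3.1), one randomized policy has excess average cost at most $Ch(\varrho)^{1-1/p}$, almost surely and in the mean. It does not use $h(\varrho)$, $p$, the weight function or any constant in the assumptions. If the drift and minorization condition of [18] holds uniformly in time, a deterministic policy does the same (Theorem 5.2).
* The exponent $1-1/p$ is best possible. The exponent $1/2$ cannot be exceeded even with bounded costs and densities from the class of [18] (Theorem 6.1).
* Consider a closed shift-invariant family of sequences with values in an $L_1$-compact set of bounded relative entropy. An adaptive policy optimal throughout the family exists in every model satisfying Assumption 3.1 if and only if the family has zero topological entropy (Theorem 6.2).

Constant sequences have zero entropy. So we obtain an optimal adaptive policy in the setting of [18] under fewer hypotheses, with pathwise optimality in addition. Periodic sequences, slowly varying sequences in a compact set, and many rapidly varying aperiodic sequences also have zero entropy.

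For i.i.d. disturbances, the problem was treated with bounded costs in [9], [13] and with unbounded costs in [10], [18], [19]. Later results on learning a fixed model are in [14], [24], and stationary dependent noise is studied in [15]. For finite models whose transition law changes, [6], [8], [22] give finite-time regret bounds without observing disturbances. Those bounds yield average optimality when the total variation, or the number of changes, grows sufficiently slowly. They do not cover linear growth.

The closest result that we know is due to Min and Russo [17]. They bound the per-period Bayesian regret in nonstationary bandit problems by a multiple of the square root of an entropy rate, and give lower bounds. There the law of the environment is known, the rewards are sub-Gaussian, and actions do not move a state. Here the bound holds for each individual sequence, actions affect the future, and only a $p$th moment is available.

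Several ideas come from elsewhere. Our entropy adapts the notion of a completely deterministic sequence of Weiss and Kamae (see [23]). The connection between zero entropy and prediction or filtering goes back to Furstenberg [7] and Rauzy [20]; see also [16]. Our policy replaces the density estimator and vanishing discount factors of [18] by exponential weights [5]. Comparing a mean loss with an exponential moment, as in Lemma 4.3(a), is a device from statistical learning [11]; we derive the comparison from the dynamic programming equation. The examples in Theorem 6.1 combine independent batches, as in [3], with rare large outcomes, as in [4].

Sections 2 and 3 describe the model and the assumptions, and Section 4 contains auxiliary estimates. The policy is constructed and analysed in Section 5. Section 6 gives the lower bounds.

## 2. The control model

Let $X$ and $A$ be Borel spaces, and let $A(x)$ be the set of actions allowed at $x$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ and the functions $F:X\times A\times\mathbb R^k\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. A *selector* is a function $f$ with $f(x)\in A(x)$ for all $x$. We suppose that a Borel selector $f_*$ exists. The transition law at time $t$ is

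$$Q_t(B\mid x,a)=\int 1_B[F(x,a,s)]\,\varrho_t(s)\,ds .$$

A *policy* chooses $a_t\in A(x_t)$ as a function of $x_0,\xi_0,\dots,\xi_{t-1}$ and of auxiliary random variables independent of the disturbances. It is *deterministic* if it uses no auxiliary variables. Since we impose no continuity or compactness, these functions are allowed to be universally measurable, and probability measures are completed.

Put $S_n=\sum_{t<n}c(x_t,a_t)$ and

$$J(\pi,x)=\limsup_{n\to\infty}n^{-1}E_x^\pi S_n,\qquad J^*(x)=\inf_\pi J(\pi,x).$$

The infimum is taken with $\varrho$ fixed, so it includes policies designed for that sequence. A policy is *average cost optimal* if $J(\pi,\cdot)=J^*$.

Let $v_{r,n}(x)$ be the infimum of the expected cost over the times $r,\dots,n-1$, given $x_r=x$, and write $v_n=v_{0,n}$. A *plan* of length $\ell$ is a list of $\ell$ universally measurable selectors, applied in succession. We use the following facts from [2, Chapters 7 and 8]. The functions $v_{r,n}$ are universally measurable, $v_{n,n}=0$, and

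$$v_{r,n}(x)=\inf_{a\in A(x)}\Big[c(x,a)+\int v_{r+1,n}(y)\,Q_r(dy\mid x,a)\Big].\tag{2}$$

If they are finite, then for each $\varepsilon>0$ some plan is $\varepsilon$-optimal for all initial states at once.

## 3. Assumptions

**Assumption 3.1.** There are a Borel function $W:X\to[1,\infty)$ and constants $p\in(1,2]$, $\beta\in(0,1)$ and $b,K<\infty$ such that:

(a) $c(x,a)\le W(x)$ on $\mathbb K$;

(b) $\int W^p(y)\,Q_t(dy\mid x,a)\le\beta W^p(x)+b$ on $\mathbb K$, for every $t$;

(c) $|v_{r,n}(x)-v_{r,n}(y)|\le K[W(x)+W(y)]$ for all $r\le n$ and $x,y\in X$.

The next condition is stronger (Lemma 4.4) and is usually easier to check.

**Assumption 3.2.** Assumption 3.1(a) holds for a Borel $W\ge1$. There are $p_0>1$, $\beta_0\in(0,1)$, $\bar\psi>0$ and a probability measure $m$, with $b_0:=\int W^{p_0}dm<\infty$, having the following property. For each $t$ and each Borel selector $f$, there is a Borel function $\psi\ge0$ with $\int\psi\,dm\ge\bar\psi$ such that, for all $x$,

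$$Q_t(\cdot\mid x,f(x))\ge\psi(x)m(\cdot),\qquad \int W^{p_0}(y)\,Q_t(dy\mid x,f(x))\le\beta_0W^{p_0}(x)+b_0\psi(x).$$

**Remark 3.3.** Apart from the bound $c\le W$, this is condition (e) in the definition of the class $D_0$ of [18], imposed on every $\varrho_t$. Conditions (a)–(d) of that definition and Assumption 3.3(b), (c) of [18] are not needed.

From now on $\|\cdot\|$ denotes the norm of $L_1(\mathbb R^k)$.

**Definition 3.4.** A sequence of densities $\mu=(\mu_t)$ has *rate at most $R$* if, for some $d\ge1$, there are at most $e^{Rd}$ different words among $(\mu_{id},\dots,\mu_{id+d-1})$, $i\ge0$. The *entropy* $h(\varrho)\in[0,\infty]$ is the infimum of those $R$ such that, for every $\varepsilon>0$, some $\mu$ of rate at most $R$ satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\|\varrho_t-\mu_t\|\le\varepsilon.\tag{3}$$

**Example 3.5.** (a) Constant and periodic sequences have zero entropy.

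(b) Suppose that the $\varrho_t$ lie in a compact subset of $L_1$ and $\sum_{t<n}\|\varrho_{t+1}-\varrho_t\|=o(n)$. Then $h(\varrho)=0$. To see this, replace $\varrho_t$ for $id\le t<(i+1)d$ by the point of a finite $\varepsilon$-net nearest to $\varrho_{id}$, and take $d$ large.

(c) Let $\mathcal P$ be an $L_1$-compact set of densities. Give $\mathcal P^{\mathbb N_0}$ the metric $\sum_t2^{-t}\|\varrho_t-\varrho_t'\|$, and let $\Sigma$ be a nonempty closed subset that the shift maps into itself. Write $h_{\rm top}(\Sigma)$ for the topological entropy of the shift on $\Sigma$ [21, Chapter 7]. Then

$$h(\varrho)\le h_{\rm top}(\Sigma),\qquad\varrho\in\Sigma.\tag{4}$$

Indeed, if $R>h_{\rm top}(\Sigma)$ and $\varepsilon>0$, then for large $d$ there is a $(d,\varepsilon)$-spanning set with at most $e^{Rd}$ elements. Their initial words approximate every word of length $d$ in $\varrho$ within $\varepsilon$ in each coordinate.

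(d) Let $\Phi$ be an $L_1$-continuous map from the circle to the densities, and put $\varrho_t=\Phi(\alpha t^2\bmod1)$. This sequence is read along an orbit of the zero entropy map $(u,v)\mapsto(u+\alpha,v+2u+\alpha)$ of the torus. Hence $h(\varrho)=0$ by (4). If $\alpha$ is irrational and $\Phi$ is not constant, its total variation grows linearly, by Weyl's equidistribution theorem.

## 4. Preliminary results

Assumption 3.1 is in force through Lemma 4.3. The letters $C,C_0,C_1,B$ denote constants depending only on $p,\beta,b,K$, and $C$ may change from line to line. We write $\mathcal F_t$ for the information available at time $t$.

Put $b_1=b/(1-\beta)$, $\beta_1=\beta^{1/p}$ and $b_2=b_1^{1/p}$. Iteration of the drift inequality and Jensen's inequality give, under any policy and for $r\le t$,

$$E[W^p(x_t)\mid\mathcal F_r]\le\beta^{t-r}W^p(x_r)+b_1,\qquad E[W(x_t)\mid\mathcal F_r]\le\beta_1^{t-r}W(x_r)+b_2.\tag{5}$$

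In particular $\inf W^p\le b_1$. Fix $z\in X$ with $W^p(z)\le b_1+1$. Then

$$|v_{r,n}(x)-v_{r,n}(z)|\le CW(x).\tag{6}$$

For a given $\ell\ge1$, *block $i$* consists of the times $i\ell,\dots,(i+1)\ell-1$. For $t$ in block $i$ define

$$\gamma_t=\ell^{-1}v_{i\ell,(i+1)\ell}(z).$$

By (5), $0\le\gamma_t\le B$ for a constant $B$, which we take to be at least $b_2/(1-\beta_1)$.

**Lemma 4.1.** *Let $(\mathcal G_i)$ be a filtration, and let $Y_i$ be $\mathcal G_{i+1}$-measurable with $E|Y_i|^p\le M$. Put $T_n=\sum_{i<n}(Y_i-E[Y_i\mid\mathcal G_i])$. Then $E\max_{j\le n}|T_j|^p\le CnM$, and $T_n=o(n)$ almost surely.*

*Proof.* For martingale differences $d_i$ and $1\le p\le2$, one has $E|\sum d_i|^p\le2\sum E|d_i|^p$ [1]. Together with Doob's inequality, this proves the first assertion. It follows that $\sum_r2^{-rp}E\max_{j\le2^r}|T_j|^p<\infty$, which proves the second. ∎

**Lemma 4.2.** (a) *If $n\le n'$, then $0\le v_{n'}(x)-v_n(x)\le C(n'-n)W(x)$. If $\ell$ divides $n$, then*

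$$\Big|v_n(x)-\sum_{t<n}\gamma_t\Big|\le C\big(n/\ell+W(x)\big).\tag{7}$$

(b) *Under any policy, almost surely,*

$$\limsup_n S_n/n\le C,\qquad\liminf_n\,[S_n-v_n(x)]/n\ge0.$$

*Proof.* (a) The first assertion follows from $0\le c\le W$ and (5). By (6), under any policy the conditional expected cost of block $i$ is at least $\ell\gamma_{i\ell}-CW(x_{i\ell})$. If a 1-optimal plan is used in each block, it is at most $\ell\gamma_{i\ell}+CW(x_{i\ell})$. Summing and using (5) gives (7).

(b) By (5) and Lemma 4.1, almost surely

$$\sum_{i<j}W(x_{i\ell})\le W(x)+\beta_1\sum_{i<j}W(x_{i\ell})+jb_2+o(j).$$

Thus $\limsup_j j^{-1}\sum_{i<j}W(x_{i\ell})\le B$. The case $\ell=1$ gives the first inequality.

Next apply Lemma 4.1 to the block costs. The lower bound on their conditional means and part (a) yield $\liminf_n[S_n-v_n(x)]/n\ge-C/\ell$. Let $\ell\to\infty$. ∎

Fix a countable set $\mathcal D$ of densities that is $L_1$-dense in the set of all densities. For each word $w=(w_0,\dots,w_{\ell-1})\in\mathcal D^\ell$, consider the $\ell$-step problem with densities $w_0,\dots,w_{\ell-1}$ and the bounded cost $\min\{c,\ell\}$. Fix a plan $e_w$ that is 1-optimal for this problem at every initial state. The densities in $\mathcal D$ need not satisfy any drift condition.

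The next lemma is the main estimate. Its error term is

$$U(x)=\min\{\ell^{1-p}W^p(x),\,W(x)\}.$$

Note that $U\ge W/\ell$, because $p\le2$.

**Lemma 4.3.** *Run a plan of length $\ell$ from state $x$ at time $r=i\ell$, under the true densities. Let $L$ be its total cost divided by $\ell$, and put $u=L-\gamma_r$.*

(a) *For every plan, $\;Eu\le C_1E(1-e^{-u})+CU(x)$, where $C_1=5(B+1)$.*

(b) *For the plan $e_w$, $\;Eu\le CU(x)+\ell\sum_{j<\ell}\|\varrho_{r+j}-w_j\|$.*

*Proof.* (a) Put $\Theta=\ell^{1-p}W^p(x)$ and $V_t=v_{t,r+\ell}$. For $t$ in the block, let

$$\Delta_t=c(x_t,a_t)+E[V_{t+1}(x_{t+1})\mid\mathcal F_t]-V_t(x_t),\qquad d_t=V_{t+1}(x_{t+1})-E[V_{t+1}(x_{t+1})\mid\mathcal F_t].$$

By (2), $\Delta_t\ge0$. Telescoping gives $u=G+M$, where

$$G=\ell^{-1}\sum_t\Delta_t\ge0,\qquad M=\ell^{-1}\Big[V_r(x)-V_r(z)+\sum_td_t\Big].$$

Subtracting the constant $V_{t+1}(z)$ from $V_{t+1}$ does not change $d_t$. Hence (5), (6) and Lemma 4.1 give

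$$|EM|\le CW(x)/\ell\le C\Theta,\qquad E|M|^p\le C\Theta.\tag{8}$$

Let $d_t'=W(x_{t+1})-E[W(x_{t+1})\mid\mathcal F_t]$. By (5),

$$(1-\beta_1)\sum_tW(x_t)\le W(x)+\ell b_2+\sum_td_t'.$$

Since $c\le W$, it follows that $L\le B+M'$ for a random variable $M'$ with $E|M'|^p\le C\Theta$. Thus $G\le B+M'-M$. Considering separately the cases $G\le B+1$ and $G>B+1$, we obtain

$$G\le(B+1)\min\{G,1\}+|M'-M|^p.\tag{9}$$

We also have

$$1-e^{-u}\ge\tfrac15\min\{G,1\}+M-(e^B+1)|M|^p.\tag{10}$$

Indeed, if $|M|\le1$, write the left side as $(1-e^{-M})+e^{-M}(1-e^{-G})$. The first term is at least $M-M^2\ge M-|M|^p$, and the second is at least $e^{-1}(1-e^{-1})\min\{G,1\}$. If $|M|>1$, the right side of (10) is less than $1-e^B$, while $u\ge-B$.

Combining (8)–(10) gives $Eu-C_1E(1-e^{-u})\le C\Theta$. The same difference is also at most $CW(x)$, because $Eu\le EL\le CW(x)$ and $1-e^{-u}\ge-e^B$. This proves (a).

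(b) Define $\bar L\in[0,\ell]$ as $L$, but with the cost $\min\{c,\ell\}$. For any plan, replacing the true densities by $w$ changes $E\bar L$ by at most $\frac\ell2\sum_j\|\varrho_{r+j}-w_j\|$. Apply this to $e_w$ and to an arbitrary competing plan, and take the infimum over the latter. For $e_w$ we get

$$E\bar L\le\ell^{-1}v_{r,r+\ell}(x)+\ell^{-1}+\ell\sum_j\|\varrho_{r+j}-w_j\|.$$

By (6), the first two terms add up to at most $\gamma_r+CU(x)$. Finally, $c-\min\{c,\ell\}\le\min\{\ell^{1-p}c^p,c\}$, so (5) gives $E(L-\bar L)\le CU(x)$. ∎

**Lemma 4.4.** *Assumption 3.2 implies Assumption 3.1 with $p=\min\{p_0,2\}$. Moreover, there are $K_0<\infty$ and $\lambda<1$ such that, for any sequence of Borel selectors, the transition kernel $P_{r,t}$ from time $r$ to time $t$ satisfies*

$$\int W\,d\big|P_{r,t}(x,\cdot)-P_{r,t}(y,\cdot)\big|\le K_0\lambda^{t-r}[W(x)+W(y)].\tag{11}$$

*All the constants depend only on $p_0,\beta_0,b_0,\bar\psi$.*

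*Proof.* Necessarily $\psi\le1$. Every point of $\mathbb K$ lies on the graph of a Borel selector, obtained by changing $f_*$ at one point. So the drift inequality holds with exponent $p_0$, and by Jensen's inequality with exponent $p$. In particular (5) holds.

Write $P_{t,t+1}=\widetilde P_t+\psi_t\otimes m$. Then $\widetilde P_t$ is a nonnegative kernel, $\widetilde P_tW^{p_0}\le\beta_0W^{p_0}$, and $mP_{t,t+1}\ge\bar\psi m$. Expanding according to the first factor of the form $\psi_t\otimes m$, we find

$$P_{r,r+j}(x,\cdot)\ge\bar\psi^{\,j}\,\big[1-\widetilde P_r\cdots\widetilde P_{r+j-1}1(x)\big]\,m\ge\bar\psi^{\,j}\,\big[1-\beta_0^{\,j}W^{p_0}(x)\big]\,m.$$

Fix $H>2b_2/(1-\beta_1)$, and then $j\ge1$ with $\beta_0^{\,j}H^{p_0}\le1/2$. Every kernel $P=P_{r,r+j}$ satisfies

$$PW\le\beta_1W+b_2,\qquad P(x,\cdot)\ge\tfrac12\bar\psi^{\,j}m\quad\text{whenever }W(x)\le H.$$

By [12, Theorem 1.3], a kernel with these two properties strictly contracts the distance $\int(1+\vartheta W)\,d|\nu-\nu'|$ between probability measures. The number $\vartheta>0$ and the contraction factor depend only on the displayed constants. Iterating, and using (5) for the fewer than $j$ remaining steps, proves (11).

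Now take a plan that is 1-optimal for $v_{r,n}(y)$. Changing its selectors successively on null sets, we may make them Borel without altering the law of the process started at $y$. Use the same plan from $x$. By (11) and $c\le W$,

$$v_{r,n}(x)-v_{r,n}(y)\le1+K_0(1-\lambda)^{-1}[W(x)+W(y)].$$

This gives Assumption 3.1(c). ∎

## 5. Adaptive policy as a mixture of finite-horizon programs

Since $F$ is known and the disturbances are observed, the controller can compute afterwards what any plan would have cost. For each block length $\ell$, a *learner* uses these costs to choose among the plans $e_w$. A second rule decides which learner controls the system.

We first define a probability measure $\Gamma$ on sequences $\omega\in\mathcal D^{\mathbb N_0}$. There are countably many pairs $(d,\mathcal C)$ with $d\ge1$ and $\mathcal C$ a nonempty finite subset of $\mathcal D^d$. Draw one from a fixed distribution that charges them all, and then concatenate independent uniformly chosen words of $\mathcal C$. If $\mu\in\mathcal D^{\mathbb N_0}$ has rate at most $R$, there is $C_\mu<\infty$ such that

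$$-\log\Gamma\{\omega:\omega_t=\mu_t\text{ for }r\le t<n\}\le C_\mu+R(n-r),\qquad r\le n.\tag{12}$$

This holds because the interval meets at most $(n-r)/d+2$ words. For a given $\ell$, we write $\omega^i$ and $\mu^i$ for the restrictions of $\omega$ and $\mu$ to block $i$.

**Definition 5.1.** Use $f_*$ at time $0$. For $N\ge0$, *stage $N$* consists of the times $4^N\le t<4^{N+1}$. Divide it into $3\cdot2^N$ *epochs* of length $2^N$. Use $f_*$ throughout the first epoch. The other epochs form the *working part* of the stage, which begins at $t_N=4^N+2^N$ and proceeds as follows.

(i) *Learners.* For each $\ell\in\{1,2,4,\dots,2^N\}$, start a new learner. It runs a simulated copy of (1), driven by the observed disturbances. Its state is reset to the actual state at the beginning of every epoch. Let $y_i$ be its state at the beginning of block $i$. For $w\in\mathcal D^\ell$, let $L_i(w)$ be the cost of running $e_w$ from $y_i$ with the disturbances of that block, divided by $\ell$. At time $i\ell$ the learner draws a word $\widehat w_i$ from the distribution

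$$q_i(w)=\frac1{H_i}\int 1\{\omega^i=w\}\exp\Big(-\sum_{t_N/\ell\le j<i}L_j(\omega^j)\Big)\,\Gamma(d\omega),\tag{13}$$

where $H_i$ is the normalizing constant. It then follows $e_{\widehat w_i}$ during the block.

(ii) *Choice of a learner.* Let $\Lambda_j(\ell)$ be the cost of learner $\ell$ in the $j$th working epoch, divided by $2^N$. Put $\eta=2^{-N/2}$. At the beginning of that epoch draw $\ell_j$ with probabilities

$$P_j(\ell)\propto\exp\Big(-\eta\sum_{j'<j}\Lambda_{j'}(\ell)\Big).$$

Throughout the epoch, apply the actions of learner $\ell_j$. The actual state then equals that learner's state, so these actions are feasible.

(iii) *Randomization.* All draws in stage $N$ are generated from a seed $\zeta_N\in[0,1)$, using a separate infinite set of its binary digits for each draw. The policy $\widehat\pi$ uses independent uniform seeds. The deterministic policy $\widetilde\pi$ takes every $\zeta_N$ equal to the fractional part of the first coordinate of $\xi_0$.

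Both policies are built from $F$, $c$ and the sets $A(x)$ alone. We can now state the main result.

**Theorem 5.2.** *Suppose that Assumption 3.1 holds. There is a constant $C$, depending only on $p,\beta,b,K$, such that for every $x\in X$,*

$$0\le\liminf_{n\to\infty}\frac{S_n-v_n(x)}n\le\limsup_{n\to\infty}\frac{S_n-v_n(x)}n\le C\min\{1,h(\varrho)\}^{1-1/p}\quad P_x^{\widehat\pi}\text{-a.s.},\tag{14}$$

*and*

$$J(\widehat\pi,x)\le J^*(x)+C\min\{1,h(\varrho)\}^{1-1/p}.\tag{15}$$

*In particular, if $h(\varrho)=0$, then $\widehat\pi$ is average cost optimal and $S_n-v_n(x)=o(n)$ almost surely.*

*Under Assumption 3.2, the same conclusions hold for the deterministic policy $\widetilde\pi$, with $p=\min\{p_0,2\}$.*

The proof rests on an estimate for a single stage.

**Lemma 5.3.** *Under Assumption 3.1 there is a constant $C_0$ with the following property. Let $\ell$ be a power of $2$, let $\mu\in\mathcal D^{\mathbb N_0}$ have rate at most $R$, and put*

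$$g_t=\gamma_t+C_0\big(\ell^{1-p}+\ell R+\ell^2\|\varrho_t-\mu_t\|\big).$$

*For $2^N\ge\ell$, run the working part of stage $N$ from $x_{t_N}=y$, with a uniform seed independent of the disturbances. Define*

$$Z_N=\max_n\sum_{t_N\le t<n}[c(x_t,a_t)-g_t]\ \ge0,$$

*where $n$ ranges over the multiples of $2^N$ in $[t_N,4^{N+1}]$. Then*

$$EZ_N\le C'W^p(y)\,4^N2^{-(p-1)N/3},\tag{16}$$

*where $C'$ may depend on $\ell$ and $\mu$, but not on $N$ or $y$.*

*Proof.* Let $\mathcal F_t$ be generated by the disturbances and draws of the working part before time $t$. Write $A_n\preceq A'_n$ if $E\max_n(A_n-A'_n)^+$ has a bound of the form (16). This relation is transitive. It is preserved by addition and by multiplication by positive constants independent of $N$ and $y$. Sums over $t$, $i$ and $j$ extend over the times, blocks and epochs in $[t_N,n)$.

Each simulated state is reached from $y$ by nonanticipating actions. So by (5), the value of $W$ at any actual or simulated state has $L_p$-norm at most $CW(y)$.

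Consider a sum over blocks whose terms are known at the end of their blocks and have $L_p$-norm at most $CW(y)$. By Lemma 4.1, replacing its terms by their conditional expectations given $\mathcal F_{i\ell}$ causes a maximal error of mean at most $CW(y)4^{N/p}$. This replacement, and its reverse, are therefore allowed in the relation $\preceq$.

*Step 1: the error terms of learner $\ell$.* We have $U=\chi(W^p)$, where $\chi(v)=\min\{\ell^{1-p}v,v^{1/p}\}$. The function $\chi$ is increasing, concave and subadditive, and $\chi(\beta v)\le\beta_1\chi(v)$. Let $y_i^+$ be the learner's state at the end of block $i$, before any reset. By (5) and Jensen's inequality,

$$E[U(y_i^+)\mid\mathcal F_{i\ell}]\le\beta_1U(y_i)+b_1\ell^{1-p}.$$

We have $y_{i+1}=y_i^+$ except at the beginning of an epoch. The sum of $W(x_t)$ over the beginnings of the working epochs has mean at most $C2^NW(y)$. Hence

$$\sum_iU(y_i)\preceq\sum_iU(y_i^+)\preceq\beta_1\sum_iU(y_i)+b_1\ell^{-p}(n-t_N).$$

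It follows that

$$\ell\sum_iU(y_i)\preceq C\ell^{1-p}(n-t_N).\tag{17}$$

*Step 2: the cost of learner $\ell$.* Put

$$u_i(w)=L_i(w)-\gamma_{i\ell},\qquad Y_i=\sum_wq_i(w)\big(1-e^{-u_i(w)}\big).$$

Then $1-e^B\le Y_i<1$. Given $\mathcal F_{i\ell}$, the draw $\widehat w_i$ is independent of the disturbances of block $i$. So Lemma 4.3(a) gives

$$E[u_i(\widehat w_i)\mid\mathcal F_{i\ell}]\le C_1E[Y_i\mid\mathcal F_{i\ell}]+CU(y_i),$$

and therefore

$$\sum_iu_i(\widehat w_i)\preceq C_1\sum_iY_i+C\sum_iU(y_i).\tag{18}$$

By (13), $1-Y_i=e^{\gamma_{i\ell}}H_{i+1}/H_i$, and $H_{t_N/\ell}=1$. Use $Y_i\le-\log(1-Y_i)$, and restrict the integral defining $H_{n/\ell}$ to those $\omega$ that agree with $\mu$ on $[t_N,n)$. By (12),

$$\sum_iY_i\le-\log H_{n/\ell}-\sum_i\gamma_{i\ell}\le C_\mu+R(n-t_N)+\sum_iu_i(\mu^i).\tag{19}$$

Lemma 4.3(b) gives

$$\sum_iu_i(\mu^i)\preceq C\sum_iU(y_i)+\ell\sum_t\|\varrho_t-\mu_t\|.\tag{20}$$

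The learner's total cost is $\sum_t\gamma_t+\ell\sum_iu_i(\widehat w_i)$. Combining (17)–(20), we obtain for a suitable $C_0$

$$2^N\sum_j\Lambda_j(\ell)\preceq\sum_tg_t.\tag{21}$$

*Step 3: the actual cost.* Put $\bar\Lambda_j=\sum_{\ell'}P_j(\ell')\Lambda_j(\ell')$ and $D_j=\sum_{\ell'}P_j(\ell')\Lambda_j(\ell')^p$. The probabilities $P_j$ are known at the beginning of epoch $j$, so (5) gives $ED_j\le CW^p(y)$.

Since $e^{-v}\le1-v+v^p$ for $v\ge0$,

$$\log\sum_{\ell'}P_j(\ell')e^{-\eta\Lambda_j(\ell')}\le-\eta\bar\Lambda_j+\eta^pD_j.$$

The sum over $j$ of the left sides telescopes, and is at least $-\log(N+1)-\eta\sum_j\Lambda_j(\ell)$. Thus

$$\sum_j\bar\Lambda_j\le\sum_j\Lambda_j(\ell)+\eta^{-1}\log(N+1)+\eta^{p-1}\sum_jD_j.$$

The simulated runs in epoch $j$ do not depend on the draw $\ell_j$. Hence the variables $\Lambda_j(\ell_j)-\bar\Lambda_j$ are martingale differences, with $L_p$-norm at most $CW(y)$. There are fewer than $3\cdot2^N$ of them. By Lemma 4.1,

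$$E\max_n\Big(2^N\sum_j[\Lambda_j(\ell_j)-\Lambda_j(\ell)]\Big)^+\le CW^p(y)\,4^N\Big[2^{-N(1-1/p)}+2^{-N/2}\log(N+1)+2^{-N(p-1)/2}\Big].$$

This bound is of the form (16). The actual cost is $2^N\sum_j\Lambda_j(\ell_j)$, so (21) completes the proof. ∎

*Proof of Theorem 5.2.* Write $h=h(\varrho)$. Lemma 4.2(b) gives the lower bound in (14), and also the upper bound when $h\ge1$.

Suppose that $h<1$. Fix $R>h$, $\varepsilon>0$ and a power $\ell$ of $2$. There is a sequence $\mu$ of rate at most $R$ satisfying (3). We may take its values in $\mathcal D$: choose it first for $\varepsilon/2$, and then approximate its finitely many values. Define $Z_N$ along the actual trajectory by the formula in Lemma 5.3. We claim that

$$4^{-N}Z_N\to0\quad\text{almost surely}.\tag{22}$$

For $\widehat\pi$, condition on the history up to time $t_N$. Then (16) and (5) give $\sum_N4^{-N}EZ_N<\infty$, which proves (22).

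For $\widetilde\pi$, the state may carry information about the seed, and we use the first epoch of each stage to make it forget. Let $\varphi_N(y,\zeta)$ be the mean of $\min\{1,4^{-N}Z_N\}$ when the working part starts from $y$ with the fixed seed $\zeta$. Let $\nu_N$ be the law at time $t_N$ of the process started from $z$ at time $4^N$ and controlled by $f_*$. By (16), (5) and Fubini's theorem,

$$\sum_N\int\varphi_N(y,\zeta)\,\nu_N(dy)<\infty\tag{23}$$

for Lebesgue-almost every $\zeta$. Since $\xi_0$ has a density, (23) holds almost surely for the seed $\zeta$ of $\widetilde\pi$.

The working part depends on the earlier history only through $x_{t_N}$ and $\zeta$. So (11) gives

$$E\big[\min\{1,4^{-N}Z_N\}\mid\xi_0\big]\le\int\varphi_N(y,\zeta)\,\nu_N(dy)+K_0\lambda^{2^N}E\big[W(x_{4^N})+W(z)\mid\xi_0\big].$$

By (23) and (5), the right side is almost surely summable in $N$. Hence $\sum_N\min\{1,4^{-N}Z_N\}<\infty$ almost surely, and (22) follows.

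The rest of the argument applies to both policies. The cost of the first epoch of stage $N$ has mean at most $C2^NW(x)$, so it too is $o(4^N)$ almost surely. Add up the stages, using $g_t\ge0$. Along the ends $n$ of epochs we get

$$S_n\le\sum_{t<n}g_t+o(n)\quad\text{almost surely}.$$

These times are eventually multiples of $\ell$. So (3), (7) and $\ell^{-1}\le\ell^{1-p}$ yield

$$\limsup_n\frac{S_n-v_n(x)}n\le C\big(\ell^{1-p}+\ell R+\ell^2\varepsilon\big)\tag{24}$$

along the ends of epochs. Every $n\ge1$ is within $\sqrt n$ of the next such time, and $S_n$ is nondecreasing. By Lemma 4.2(a), inequality (24) therefore holds along all $n$.

Let $\varepsilon\downarrow0$ and $R\downarrow h$ through sequences. The bound becomes $C(\ell^{1-p}+\ell h)$. If $h=0$, let $\ell\to\infty$. Otherwise choose $\ell$ with $h^{-1/p}\le\ell<2h^{-1/p}$. This proves (14).

By (5), the variables $[S_n-v_n(x)]/n$ are bounded in $L_p$, and hence uniformly integrable. So the upper bound in (14) also holds for the upper limit of their expectations. Since $\limsup_nv_n(x)/n\le J^*(x)$, we obtain (15). ∎

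**Corollary 5.4.** *Suppose that the disturbances are i.i.d. with a density and that Assumption 3.1 holds. Then $J^*$ equals a constant $j^*$, and under $\widehat\pi$ we have $S_n/n\to j^*$ almost surely and in $L_1$. The same is true of $\widetilde\pi$ under Assumption 3.2, and in particular under the hypotheses of [18, Theorem 5.3].*

*Proof.* For each $\ell$, the number $\gamma_t$ no longer depends on $t$. By Lemma 4.2(a), all limit points of $v_n(x)/n$, for all $x$, lie within $C/\ell$ of it. So $v_n(x)/n$ converges to a constant $j^*\le J^*(x)$. Now apply (14) with $h(\varrho)=0$, together with uniform integrability. ∎

## 6. Sharpness of the result

The following lower bounds apply to all policies, including randomized ones and those designed for the given family of sequences.

**Theorem 6.1.** (a) *For each $p\in(1,2]$ there are a control model, fixed data $W,m,\beta_0,\bar\psi$ and a constant $c_0>0$ with the following property. For every $h\in(0,1/4]$, every policy $\pi$ and every $x$, some sequence $\varrho$ satisfies Assumption 3.2 with these data and $p_0=p$, has $h(\varrho)\le h$, and gives*

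$$J(\pi,x)-J^*(x)\ge c_0h^{1-1/p}.$$

(b) *There is a model with bounded cost in which the same holds with the lower bound $c_0h^{1/2}$ and with any $p_0>1$. The densities involved belong to one class $D_0$ satisfying the hypotheses of [18].*

*Proof.* Put $d=\lceil1/h\rceil$, so that $4\le d\le2/h$. In both models $A(x)=\{-1,1\}$, $c(x,a)=x$, the measure $m$ is the unit mass at $0$, and $\psi\equiv1/4$. We use two densities $\mu_\sigma$, $\sigma=\pm1$.

For (a), take $X=[0,\infty)$, $F(x,a,s)=(as)^+$ and $W^p(x)=40+x^p$. Put $\delta=1/(4d)$ and $H=\delta^{-1/p}$. Let $\mu_\sigma$ be the mixture of the uniform densities on $[-1,1]$ and on $\sigma[H,2H]$, with weights $1-\delta$ and $\delta$. The next state is $0$ with probability at least $1/4$. The mean of $W^p$ at the next state is at most $41+2^p\le45$. Since $b_0=40$, Assumption 3.2 holds with $\beta_0=7/8$.

For (b), take $X=[0,1]$, $F(x,a,s)=\min\{1,(as)^+\}$ and $W\equiv1$. Put $\delta=(2d)^{-1/2}$ and $\mu_\sigma(s)=\frac12(1+\sigma\delta\operatorname{sgn}s)1_{[-1,1]}(s)$. Assumption 3.2 holds with $\beta_0=3/4$. These densities have the majorant $1_{[-1,1]}$, and satisfy $\int|\mu_\sigma(s+r)-\mu_\sigma(s)|^qds\le3|r|$ for $q\ge1$. Every stationary policy gives a Doeblin chain. As $W\equiv1$, the remaining hypotheses of [18] are immediate.

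In both cases the mean of the next state is

$$(1-\delta)/4+\Delta\,1\{a=\sigma\},$$

where $\Delta=\frac32\delta^{1-1/p}$ in (a) and $\Delta=\delta/2$ in (b). The affinity $\mathcal A=\int\sqrt{\mu_1\mu_{-1}}$ equals $1-\delta$ in (a) and $\sqrt{1-\delta^2}$ in (b). In either case $\mathcal A^{2d}\ge1/2$.

Choose independent fair signs $\sigma_0,\sigma_1,\dots$, and let $\varrho_t=\mu_{\sigma_i}$ for $id\le t<(i+1)d$. Every such sequence has $h(\varrho)\le d^{-1}\log2\le h$ and $J^*=(1-\delta)/4$.

The action $a_t$ depends on the current sign only through fewer than $d$ observations. By the two-point testing bound and the Cauchy–Schwarz inequality, it equals that sign with probability at least

$$\tfrac12\int\min\{\mu_1^{\otimes d},\mu_{-1}^{\otimes d}\}\ge\tfrac14\mathcal A^{2d}\ge\tfrac18.$$

The numbers $n^{-1}E_x^\pi S_n$ are bounded uniformly in $n$ and in the signs. By Fatou's lemma for upper limits, the mean of $J(\pi,x)-J^*(x)$ over the signs is at least $\Delta/8$. So some choice of signs gives at least this value. Since $d\le2/h$, both assertions follow. ∎

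The last theorem shows that the obstruction is not special to these examples.

**Theorem 6.2.** *Let $\mathcal P$ and $\Sigma$ be as in Example 3.5(c). Suppose that for some density $\nu$,*

$$\sup_{\mu\in\mathcal P}\int\mu\log^+(\mu/\nu)\,ds<\infty.\tag{25}$$

*(This holds, for example, if $\mathcal P$ has an integrable majorant.)*

(a) *If $h_{\rm top}(\Sigma)=0$, then in every control model $\widehat\pi$ is average cost optimal for each $\varrho\in\Sigma$ satisfying Assumption 3.1.*

(b) *If $h_{\rm top}(\Sigma)>0$, there are $\delta>0$ and a model with two states and two actions such that all $\varrho\in\Sigma$ satisfy Assumption 3.2 with the same data, and for every $\pi$ and $x$ some $\varrho\in\Sigma$ gives $J(\pi,x)\ge J^*(x)+\delta$.*

*Proof.* Part (a) follows from (4) and Theorem 5.2.

For (b), we use the variational principle: the topological entropy of a continuous self-map of a compact metric space is the supremum of the entropies of its invariant probability measures [21, Theorem 8.6]. It provides a stationary random sequence $\theta=(\theta_t)\in\Sigma$ of positive entropy. Given $\theta$, let the $\xi_t$ be independent with densities $\theta_t$. Put $\widehat\theta_t=E[\theta_t\mid\xi_0,\dots,\xi_{t-1}]$. We use jointly measurable versions of these random densities, and write $\mu(I)=\int_I\mu$.

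*Step 1: an unpredictable probability.* We claim that there is a dyadic cube $I$ such that

$$\sup_{\mu\in\mathcal P}\mu(I)\le\tfrac12,\qquad E\big(\theta_t(I)-\widehat\theta_t(I)\big)^2\not\to0.\tag{26}$$

By compactness of $\mathcal P$, all sufficiently small cubes have the first property. Suppose that none of them has the second.

Let $T_j$ be the operator that averages a function over the dyadic cubes of side $2^{-j}$ in $[-j,j)^k$ and sets it to zero elsewhere. These contractions of $L_1$ converge strongly to the identity, and hence uniformly on $\mathcal P$. By conditional Jensen's inequality,

$$E\|\theta_t-\widehat\theta_t\|\le2\sup_{\mu\in\mathcal P}\|\mu-T_j\mu\|+E\|T_j(\theta_t-\widehat\theta_t)\|.$$

For each large $j$, the last term tends to zero as $t\to\infty$. Therefore

$$E\|\theta_t-\widehat\theta_t\|\to0.\tag{27}$$

Let $\mathcal I_n$ be the mutual information between $\theta$ and $(\xi_0,\dots,\xi_{n-1})$. Fix $\varepsilon\in(0,1)$ and put

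$$G_t=\log^+\frac{\theta_t(\xi_t)}{(1-\varepsilon)\widehat\theta_t(\xi_t)+\varepsilon\nu(\xi_t)}.$$

The product of the denominators over $t<n$ is a probability density in $(\xi_0,\dots,\xi_{n-1})$. Mutual information is at most the mean relative entropy with respect to any fixed law, so $\mathcal I_n\le\sum_{t<n}EG_t$.

We have $G_t\le\log(1/\varepsilon)+\log^+[\theta_t(\xi_t)/\nu(\xi_t)]$. By stationarity and (25), the $G_t$ are uniformly integrable. Moreover,

$$E\big|1-\widehat\theta_t(\xi_t)/\theta_t(\xi_t)\big|\le E\|\theta_t-\widehat\theta_t\|\to0.$$

It follows that $\limsup_tEG_t\le-\log(1-\varepsilon)$. As $\varepsilon$ is arbitrary, $\mathcal I_n=o(n)$.

Take a finite Borel partition of $\mathcal P$, and let $Y_t$ be the cell containing $\theta_t$. The cells contain compact subsets whose union has probability arbitrarily close to $1$ under the law of $\theta_0$. These subsets are at positive distances from each other. Guess $Y_t$ by choosing the subset nearest to $\widehat\theta_t$. By (27), the limiting error probability can be made arbitrarily small.

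Writing $\mathsf H$ for Shannon entropy, Fano's inequality gives $\mathsf H(Y_t\mid\xi_0,\dots,\xi_{t-1})\to0$. Hence

$$\mathsf H(Y_0,\dots,Y_{n-1})\le\mathcal I_n+\sum_{t<n}\mathsf H(Y_t\mid\xi_0,\dots,\xi_{t-1})=o(n).$$

The entropy of $\theta$ is the limit of the entropy rates of the processes $(Y_t)$ along refining partitions with mesh tending to zero [21, Chapter 4]. It is therefore zero. This contradiction proves (26).

*Step 2: a threshold.* Put $V_t=\theta_t(I)$ and $\widehat V_t=\widehat\theta_t(I)$. For $\alpha\in[0,1]$, let

$$r_t(\alpha)=E\min\{\widehat V_t,\alpha\}-E\min\{V_0,\alpha\}.$$

By stationarity and Jensen's inequality, $r_t(\alpha)$ is nonnegative and nonincreasing in $t$. Since $\int_0^1\min\{v,\alpha\}\,d\alpha=v-v^2/2$ for $v\in[0,1]$,

$$\int_0^1r_t(\alpha)\,d\alpha=\tfrac12E(V_t-\widehat V_t)^2.$$

By (26) and dominated convergence, there is an $\alpha$ with $\delta:=\inf_tr_t(\alpha)>0$.

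*Step 3: the model.* Take $X=A(x)=\{0,1\}$ and

$$F(x,a,s)=a1_I(s),\qquad c(x,a)=x+\alpha(1-a).$$

Assumption 3.2 holds with $W\equiv2$, $\psi\equiv\beta_0=1/2$ and $m$ the unit mass at $0$.

Given $\theta$, the expected $n$-step cost differs by at most $1$ from $\sum_{t<n}E[a_tV_t+\alpha(1-a_t)\mid\theta]$. Thus $J^*(x)=\limsup_nn^{-1}\sum_{t<n}\min\{V_t,\alpha\}$. By Birkhoff's theorem, its mean over $\theta$ is $E\min\{V_0,\alpha\}$.

Under any fixed policy, $a_t$ is a function of the past disturbances and of independent randomization. Consequently

$$E[a_tV_t+\alpha(1-a_t)]\ge E\min\{\widehat V_t,\alpha\}\ge E\min\{V_0,\alpha\}+\delta.$$

By Fatou's lemma for bounded upper limits, the mean of $J(\pi,x)-J^*(x)$ over $\theta$ is at least $\delta$. This proves (b). ∎

**Comments.** Theorems 5.2 and 6.1 determine, up to constants, the worst-case average cost of not knowing a sequence of densities of small entropy. The lower bounds concern the worst model. A particular model may be insensitive to the unpredictable part of the sequence.

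Our policies differ from the vanishing discount policy of [18], and we make no claim about that policy when the densities vary. They are Borel whenever the plans $e_w$ can be chosen Borel. They involve countably many plans, and we have not addressed their efficient computation. The deterministic version has been justified only under Assumption 3.2.
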